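\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\newcommand{\III}{\boldsymbol{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\QX}{Q_{\mathbf{X}}}
\newcommand{\QY}{Q_{\mathbf{Y}}}
\newcommand{\nn}{_{\mathrm{NN}}}
\newcommand{\rk}{_{\mathrm{rank}}}
\newcommand{\cS}{\mathrm{S}}
\newcommand{\cN}{\mathrm{N}}
\newcommand{\cU}{\mathrm{U}}
\newcommand{\cM}{\mathrm{M}}
\newcommand{\cF}{\mathrm{F}}
\newcommand{\cE}{\mathrm{E}}
\newcommand{\cOU}{\mathrm{OU}}
\newcommand{\cOM}{\mathrm{OM}}
\newcommand{\cOF}{\mathrm{OF}}
\newcommand{\cOE}{\mathrm{OE}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Cover--Hart inequalities for conformal prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
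  We find how far the standard nearest neighbour conformal predictor
  can be from the optimal one, in the limit of a long training sequence,
  under each of ten criteria of efficiency of classification.
  Its observed fuzziness is at most $\pi^2/4$ times the optimum, whatever the label space $\Y$,
  and its unconfidence is at most $(\pi^2/4)\sqrt{|\Y|-1}$ times the optimum.
  Both constants are best possible.
  We obtain best possible constants for nine of the criteria,
  and determine the tenth up to a bounded additive term.
  The bounds are for objects that have a well-defined dimension.
  Replacing distances by their ranks removes this requirement for observed fuzziness
  and lowers the constant to at most~$2$.
\end{abstract}

\section{Introduction}

The usual first example of a conformity measure for classification compares two distances:
to the nearest object with a different label,
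and to the nearest object with the same label \cite{VGS,SV}.
The conformal predictor based on their ratio is automatically valid.
This paper asks how inefficient it can be.

The question is suggested by Vovk, Nouretdinov, Fedorova, Petej, and Gammerman \cite{V}.
They define ten criteria of efficiency
and find the optimal conformity measure for each when the data-generating distribution is known.
In their experiments, however, nearest neighbour imitations of the optimal measures do not come first.
The winner, under both criteria tried, is the ratio of distances with a small number of neighbours.
Their theory does not cover this measure,
which stays random however much data we have.

For point prediction the corresponding question has a classical answer.
Cover and Hart \cite{CH} showed that the limiting error probability of the nearest neighbour rule
is at most twice the optimum.
This holds for every distribution on a Euclidean space \cite{Stone,Dev},
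and has analogues for other loss functions \cite{Gn}.
In conformal classification, the optimality results that we know of
either take the distribution as given (\cite{V}; see \cite{TBR} for a recent account)
or rest on consistent estimates of conditional probabilities,
obtained, e.g., from a growing number of neighbours
(\cite{VGS}, Chapter~3; \cite{Lei,SLW,ABB}).
We are not aware of earlier constant-factor bounds under the criteria of \cite{V}
for the ratio of distances.
They do not follow from the Cover--Hart inequality,
which describes this predictor at only one significance level.

Our constants are collected in Table~\ref{tab:results}.
They divide the criteria into two groups.
For the six criteria that add up p-values or count labels,
the constants do not grow with the number of labels.
For the other four, which include the traditional criteria of confidence and of multiple predictions,
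they do.
With ten labels, for example,
the worst-case factor is $\pi^2/4\approx2.47$ for observed fuzziness
and $3\pi^2/4\approx7.40$ for unconfidence.

Section~\ref{sec:defs} contains the definitions.
In Section~\ref{sec:limit} we express the limiting values of all ten criteria
through one function of one variable.
Section~\ref{sec:prob} treats the four criteria called probabilistic in \cite{V}.
The results for the other six, and the lower bounds,
are stated in Section~\ref{sec:other} and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:ranks} replaces distances by ranks,
Section~\ref{sec:lc} deals with label-conditional predictors,
and Section~\ref{sec:conclusion} lists what remains open.

Two of our tools are standard:
the exponential limit law for the volumes of nearest neighbour balls (see, e.g., \cite{BD}),
and the $L^2$ bound for integral operators with homogeneous kernels
that underlies Hilbert's inequality (\cite{HLP}, Chapter~IX).
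We derive the forms that we need.

\section{The Nearest Neighbour Conformal Predictor and Its Efficiency}
\label{sec:defs}

Examples $z_i=(x_i,y_i)$ are drawn independently from a distribution $Q$ on $\mathbb{R}^n\times\Y$,
where $\Y$ is finite and
\[
  m:=|\Y|-1\ge1.
\]
The marginals of $Q$ are $\QX$ and $\QY$.
Let $B(x,r)$ be the closed Euclidean ball with centre $x$ and radius $r$.
We call $Q$ \emph{regular} if there is $d>0$ such that the limit
\begin{equation}\label{eq:regular}
  \varrho(x):=\lim_{r\to0}r^{-d}\QX(B(x,r))
\end{equation}
exists and lies in $(0,\infty)$ for $\QX$-almost all $x$.
This holds whenever $\QX$ has a density on $\mathbb{R}^n$
or on a smooth $d$-dimensional submanifold.
No continuity is required of the density or of the conditional probabilities.

The \emph{NN conformity measure} (the KNN-ratio measure of \cite{V} with $K=1$)
gives the $i$th example in a sequence the score
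\[
  \alpha_i
  :=
  \frac{\min\{\|x_i-x_j\|\mid y_j\ne y_i\}}{\min\{\|x_i-x_j\|\mid j\ne i,\ y_j=y_i\}}
  \in[0,\infty],
\]
where $\min\emptyset:=\infty$.
For regular $Q$ the objects are almost surely distinct, so the ratio is defined.
Given training examples $z_1,\ldots,z_l$, a test object $x$, and a label $y$,
let $\alpha_1^y,\ldots,\alpha_{l+1}^y$ be the scores for the sequence $z_1,\ldots,z_l,(x,y)$.
The p-values and the prediction set at significance level $\epsilon\in(0,1)$ are
\[
  p^y:=\frac{|\{i\mid\alpha_i^y<\alpha_{l+1}^y\}|+\tau|\{i\mid\alpha_i^y=\alpha_{l+1}^y\}|}{l+1},
  \qquad
  \Gamma^\epsilon:=\{y\mid p^y>\epsilon\},
\]
where $\tau$ is uniform on $[0,1]$ and independent of the examples.

Each criterion of \cite{V} is the expectation of a quantity in Table~\ref{tab:criteria}.
(We do not need the secondary rules used there to break ties.)
Every quantity on the left is the integral over $\epsilon\in(0,1)$ of its neighbour on the right.
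The p-value of the true label is uniformly distributed (\cite{VGS}, Proposition~2.8), and so
\begin{equation}\label{eq:validity}
  \cS=\cOF+\tfrac12,
  \qquad
  \cN(\epsilon)=\cOE(\epsilon)+1-\epsilon.
\end{equation}
For a criterion $C$ we write $C\nn$ for the limit, as $l\to\infty$,
of its value for the NN conformity measure.

\begin{table}[tb]
\caption{The ten criteria; a label is false if it differs from the label of the test example}
\label{tab:criteria}
\begin{center}\small
\begin{tabular}{l|l}
  \hline
  \textbf{$\epsilon$-free} & \textbf{$\epsilon$-dependent}\\
  \hline\hline
  S: $\sum_y p^y$ & N: $|\Gamma^\epsilon|$\\
  \hline
  U (unconfidence): second largest $p^y$ & M: indicator of $|\Gamma^\epsilon|>1$\\
  F (fuzziness): $\sum_y p^y-\max_y p^y$ & E: $(|\Gamma^\epsilon|-1)^+$\\
  \hline
  OU (observed unconfidence): $\max_{y\text{ false}}p^y$ & OM: indicator of a false label in $\Gamma^\epsilon$\\
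  OF (observed fuzziness): $\sum_{y\text{ false}}p^y$ & OE: number of false labels in $\Gamma^\epsilon$\\
  \hline
\end{tabular}
\end{center}
\end{table}

\section{Idealised Setting and the Large-Sample Limit}
\label{sec:limit}

For an object $x$, set $q_y:=Q(y\mid x)$,
let $\hat y$ be the first label maximising $q_y$, and set
\[
  f:=q_{\hat y},
  \qquad
  g:=1-f\le\frac{m}{m+1},
  \qquad
  \bar g:=\min(g,1/2).
\]
Expectations of these quantities are over $x\sim\QX$.
A tilde marks an independent copy or a second variable of integration.

\subsection{Optimal values}

An \emph{idealised conformity measure} is a measurable function $A$ of an example,
which may depend on $Q$; we allow the value $\infty$.
Its p-values are
\[
  p^y:=Q\{A<A(x,y)\}+\tau Q\{A=A(x,y)\}.
\]
Let $C^*$ be the infimum of the criterion $C$ over all such $A$.
These infima also satisfy \eqref{eq:validity}.
The optimal conformity orders were found in \cite{V}, Theorems 1--4, for finite object spaces.
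We need the optimal values for general object spaces,
so we include the short Neyman--Pearson argument.

For four of the criteria, attach to each object a list of pairs $(a_i,b_i)$:
\begin{align*}
  \cOE&:\ (q_y,1-q_y),\ y\in\Y; & \cM&:\ (g,1);\\
  \cE&:\ (q_y,1),\ y\ne\hat y; & \cOM&:\ (\bar g,1-\bar g),\ (1-\bar g,\bar g).
\end{align*}

\begin{lemma}\label{lem:optimal}
  For each of these four criteria $C$, all $\epsilon\in(0,1)$, and all $t>0$,
  \begin{equation}\label{eq:lagrange}
    \epsilon+tC^*(\epsilon)\ge\Expect\sum_i\min(a_i,tb_i).
  \end{equation}
  For $\cOM$ the sum equals $\min(t,(1+t)g,1)$.
  Moreover,
  \begin{align*}
    \cOF^*&=\tfrac12\Expect\sum_{y,y'}\bigl(\min(q_y,\tilde q_{y'})-q_y\tilde q_{y'}\bigr),
    & \cU^*&=\tfrac12\Expect\min(g,\tilde g),\\
    \cF^*&=\tfrac12\Expect\sum_{y\ne\hat y(x)}\ \sum_{y'\ne\hat y(\tilde x)}\min(q_y,\tilde q_{y'}),
    & \cOU^*&=\Expect\min(g,\tilde g,1/2).
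  \end{align*}
\end{lemma}

\begin{proof}
  Fix $x$.
  The \emph{error} of a set $\Gamma\subseteq\Y$ is $\sum_{y\notin\Gamma}q_y$,
  and its \emph{cost} is the conditional expectation of the quantity in Table~\ref{tab:criteria}.
  The minimum over $\Gamma$ of $\text{error}+t\cdot\text{cost}$ is $\sum_i\min(a_i,tb_i)$.
  Indeed, for OE each label can be treated separately.
  For E we may assume $\hat y\in\Gamma$ and treat the other labels separately.
  For M only $\Y$ and $\{\hat y\}$ compete.
  For OM only $\Y$, $\{\hat y\}$, and $\emptyset$ compete,
  and both sides equal $\min(t,(1+t)g,1)$.
  An idealised predictor errs with probability $\epsilon$, so averaging gives \eqref{eq:lagrange}.

  Each pair corresponds to a group of labels
  whose removal adds $a_i$ to the error and takes $b_i$ off the cost.
  (For OM the groups are $\Y\setminus\{\hat y\}$ and then $\{\hat y\}$ if $g<1/2$;
  otherwise the two equal pairs jointly correspond to $\Y$.)
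  Let $A$ be $a_i/b_i$ on the $i$th group and $\infty$ on any label in no group,
  and let $t:=\sup\{a<\infty\mid Q\{A<a\}\le\epsilon\}$.
  Since $Q\{A=0\}=0$, we have $t>0$.
  The prediction set contains the labels with $A>t$ and none with $A<t$.
  If $t<\infty$, it therefore attains the minimum above for every $x$;
  if $t=\infty$, its cost is zero.
  So $A$ is optimal at every $\epsilon$,
  and hence also for the corresponding $\epsilon$-free criterion.

  The value of the latter is $\Expect\sum_ib_ip_i$, where $p_i$ is the p-value of the $i$th group.
  By the definition of p-values and by symmetry, this is
  \[
    \Expect\sum_{i,j}b_i\tilde a_j
    \Bigl(\III_{\{b_i\tilde a_j<a_i\tilde b_j\}}+\tfrac12\III_{\{b_i\tilde a_j=a_i\tilde b_j\}}\Bigr)
    =
    \tfrac12\Expect\sum_{i,j}\min(b_i\tilde a_j,a_i\tilde b_j).
  \]
  Substituting the four lists gives the four formulas.
\end{proof}

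\subsection{Limiting values}

For $s>0$ define
\begin{equation}\label{eq:G}
  e_s(q):=\frac{sq(1-q)}{q+s(1-q)},
  \qquad
  G_x(s):=\sum_ye_s(q_y),
  \qquad
  G(s):=\Expect G_x(s).
\end{equation}
The function $e_s$ is concave on $[0,1]$, and
\begin{equation}\label{eq:e}
  e_s(q)\le\min(q,s(1-q)),
  \qquad
  e_{1/s}(q)=e_s(1-q)/s.
\end{equation}
The function $G$ is smooth, tends to $0$ as $s\to0$,
and is strictly increasing unless it vanishes identically.
The value $G(1)$ is the limiting error probability found by Cover and Hart.

\begin{lemma}\label{lem:limit}
  Let $Q$ be regular.
  Then all ten limits $C\nn$ exist.
  If $\epsilon\ge G(\infty)$, those for $\cOE$, $\cE$, $\cM$, and $\cOM$ are zero.
  If $\epsilon=G(s)$ with $s\in(0,\infty)$, then
  \begin{align*}
    \cOE\nn(\epsilon)&=G(s)/s,
    & \cM\nn(\epsilon)&=(1-s)^+G(1/s),\\
    \cE\nn(\epsilon)&=(1-s)^+G(s)/s,
    & \cOM\nn(\epsilon)&=
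    \begin{cases}
      G(1/s)&\text{if $s<1$}\\
      G(s)/s&\text{if $s\ge1$}.
    \end{cases}
  \end{align*}
  The $\epsilon$-free limits are the integrals of these over $\epsilon$.
  In particular,
  \begin{equation}\label{eq:free}
  \begin{gathered}
    \cOF\nn=\frac12\int_0^\infty\frac{G(s)^2}{s^2}\dd s,
    \qquad
    \cF\nn=\frac12\int_0^1\frac{G(s)^2}{s^2}\dd s,\\
    \cU\nn=\int_0^1(1-s)G(1/s)\dd G(s).
  \end{gathered}
  \end{equation}
  Also, $sG(1/s)\le G(s)$ for $s<1$.
\end{lemma}

\begin{proof}
  The differentiation theorem for Radon measures (\cite{Mat}, Corollary~2.14)
  says that the averages of an integrable function over $B(x,r)$
  tend to its value at $x$, for almost all $x$.
  Together with \eqref{eq:regular} it gives
  $Q(B(x,r)\times\{y\})=(q_y+o(1))\varrho(x)r^d$ for almost all $x$.
  Fix such an $x$, and let $D_y$ be its distance to the nearest training object labelled $y$.
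  For any numbers $t_y\ge0$,
  \begin{equation}\label{eq:void}
    \Prob\bigl(\forall y:\ l\varrho(x)D_y^d>t_y\bigr)
    =
    \Bigl(1-\frac{\sum_yq_yt_y+o(1)}{l}\Bigr)^l
    \to
    \prod_ye^{-q_yt_y}.
  \end{equation}
  So the $l\varrho(x)D_y^d$ converge jointly in distribution
  to independent exponential variables $T_y$ with rates $q_y$
  (where $T_y=\infty$ if $q_y=0$).
  Hence the scores $(\alpha_{l+1}^y)^d$ converge jointly to
  \[
    \xi_y:=\frac{\min_{y'\ne y}T_{y'}}{T_y},
    \qquad\text{and}\qquad
    \Prob(\xi_y>s\mid x)=\frac{q_y}{q_y+s(1-q_y)}.
  \]
  Given $x$, the true label is independent of these scores.
  Its limiting score is therefore at most $s$ with overall probability $G(s)$.

  Now consider the training scores.
  Condition on $z_1$, $z_2$, and $x$.
  The balls around $x_1$ and $x_2$ that occur in \eqref{eq:void} are eventually disjoint,
  and neither contains another of the three fixed objects.
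  The same calculation then shows that $(\alpha_1^y)^d$ and $(\alpha_2^y)^d$
  are asymptotically independent, with the limit laws just found.
  By bounded convergence and exchangeability,
  the fraction of $i\le l$ with $(\alpha_i^y)^d\le s$
  has mean tending to $G(s)$ and variance tending to $0$.
  By monotonicity and the continuity of $G$,
  it converges in probability uniformly on bounded sets of $s$.

  If $f<1$, all $\xi_y$ are finite, and the p-values converge jointly in distribution to $G(\xi_y)$.
  If $f=1$, the label $\hat y$ is almost surely true and the other p-values tend to $0$,
  so such objects contribute nothing in the limit to the criteria other than S and N.
  No finite $\xi_y$ satisfies $G(\xi_y)=\epsilon$ with positive probability.
  Hence these eight criteria converge to their values for the p-values $G(\xi_y)$,
  and S and N converge by \eqref{eq:validity}.

  The limiting prediction set is empty if $\epsilon\ge G(\infty)$,
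  and is $\Gamma=\{y\mid\xi_y>s\}$ if $\epsilon=G(s)$.
  The expected number of false labels in $\Gamma$ is
  \[
    \Expect\sum_y(1-q_y)\frac{q_y}{q_y+s(1-q_y)}=\frac{G(s)}{s}.
  \]
  If $s\ge1$, then $|\Gamma|\le1$, which gives the other three formulas.
  Let $s<1$.
  Then $\Gamma$ contains the label with the smallest $T_y$, so
  $\cE\nn=\Expect|\Gamma|-1=G(s)/s-G(s)$.
  Furthermore, $\Gamma=\{y\}$ if and only if $\xi_y\ge1/s$.
  So $\Gamma$ is the true singleton with probability $1-G(1/s)$
  and a false singleton with probability $sG(1/s)$.
  This gives $\cOM\nn$ and $\cM\nn$.
  A false singleton is an error, whence $sG(1/s)\le G(s)$.

  Finally, \eqref{eq:free} follows by substituting $\epsilon=G(s)$
  and, for OF and F, integrating by parts.
  The boundary terms vanish because $G(s)\le\min(1,ms)$.
\end{proof}

\section{Bounds for the Probabilistic Criteria}
\label{sec:prob}

Under the $\epsilon$-dependent criteria
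we compare the NN predictor at level $\epsilon$
with the optimal predictor at a smaller level $\theta\epsilon$.
Theorem~\ref{thm:sharp} below shows that this is unavoidable,
and that the following constants cannot be improved.

\begin{theorem}\label{thm:prob}
  For all regular $Q$ and all $\epsilon,\theta\in(0,1)$,
  \begin{align*}
    \cOF\nn&\le\frac{\pi^2}{4}\cOF^*,
    & \cOE\nn(\epsilon)&\le\frac{\cOE^*(\theta\epsilon)}{1-\theta},\\
    \cS\nn&\le\frac{\pi^2}{4}\cS^*,
    & \cN\nn(\epsilon)&\le\frac{\cN^*(\theta\epsilon)}{1-\theta}.
  \end{align*}
\end{theorem}

The proof represents the effect of using only one neighbour as an averaging over scales.
From now on $\|\cdot\|$ is the norm of $L^2(0,\infty)$.
Let $W_1$ and $W_2$ be independent, with $\Prob(W_k\le w)=(w/(1+w))^k$ for $w>0$, and set
\[
  P_kc(s):=\Expect c(sW_k).
\]
If $c$ is the indicator of $(0,r)$, then $P_kc(s)=(r/(r+s))^k$.
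Beta integrals give
\begin{equation}\label{eq:moments}
  \Expect W_1^{-1/2}=\frac\pi2,
  \qquad
  \Expect W_2^{-1/2}=\frac\pi4,
  \qquad
  \Expect W_2^{-1}=1.
\end{equation}
The function $s\mapsto c(sw)$ has norm $w^{-1/2}\|c\|$, so by Minkowski's inequality
\begin{equation}\label{eq:minkowski}
  \|P_1c\|\le\frac\pi2\|c\|,
  \qquad
  \|P_2c\|\le\frac\pi4\|c\|.
\end{equation}
For a finite measure $\nu$ on $[0,1]$, set
\[
  G_\nu(s):=\int e_s\dd\nu,
  \qquad
  J(\nu):=\iint\bigl(\min(q,\tilde q)-q\tilde q\bigr)\,\nu(\mathrm{d}q)\,\nu(\mathrm{d}\tilde q).
\]

\begin{lemma}\label{lem:key}
  $\displaystyle\int_0^\infty\frac{G_\nu(s)^2}{s^2}\dd s\le\frac{\pi^2}{4}J(\nu)$
  and
  $\displaystyle\|G_\nu'\|^2\le\frac{\pi^2}{16}J(\nu)$.
\end{lemma}

\begin{proof}
  Mass at $0$ and $1$ affects neither side, so we discard it.
  Write $r:=q/(1-q)$ and
  \begin{equation}\label{eq:c}
    c(t):=\int(1-q)\III_{\{r>t\}}\,\nu(\mathrm{d}q).
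  \end{equation}
  Since $(1-q)(1-\tilde q)\min(r,\tilde r)=\min(q,\tilde q)-q\tilde q$, we have $\|c\|^2=J(\nu)$.
  Since $e_s(q)=(1-q)sr/(r+s)$, we have $G_\nu(s)/s=P_1c(s)$ and $G_\nu'=P_2c$.
  It remains to apply \eqref{eq:minkowski}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prob}]
  Let $\nu$ be the sum over $y\in\Y$ of the distributions of $q_y$.
  Then $G=G_\nu$ and $\cOF^*=J(\nu)/2$,
  so the bound for OF follows from \eqref{eq:free} and Lemma~\ref{lem:key}.
  For OE we may assume $\epsilon=G(s)$.
  By \eqref{eq:e} and \eqref{eq:lagrange},
  \[
    \epsilon\le\Expect\sum_y\min(q_y,s(1-q_y))\le\theta\epsilon+s\,\cOE^*(\theta\epsilon),
  \]
  and $\cOE\nn(\epsilon)=\epsilon/s$.
  The bounds for S and N now follow from \eqref{eq:validity}.
\end{proof}

\section{Bounds for the Other Criteria}
\label{sec:other}

Although F and E are not probabilistic, they obey the same bounds as OF and OE
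(in the case of E, for $\theta\le1/2$).
For the remaining four criteria the number of labels matters.

\begin{theorem}\label{thm:free}
  For all regular $Q$,
  \[
    \cF\nn\le\frac{\pi^2}{4}\cF^*,
    \qquad
    \cU\nn\le\frac{\pi^2}{4}\sqrt m\;\cU^*,
    \qquad
    \cOU\nn\le\Bigl(\frac{\pi^2}{8}\sqrt m+10\Bigr)\cOU^*.
  \]
\end{theorem}

\begin{theorem}\label{thm:dependent}
  Let $Q$ be regular, $\epsilon,\theta\in(0,1)$, and $\kappa:=1+m\theta/(1-\theta)$.
  Then $\cOM\nn(\epsilon)\le\kappa\,\cOM^*(\theta\epsilon)$.
  If $\theta\le1/2$, then also
  \[
    \cE\nn(\epsilon)\le\frac{\cE^*(\theta\epsilon)}{1-\theta},
    \qquad
    \cM\nn(\epsilon)\le\kappa\,\cM^*(\theta\epsilon).
  \]
\end{theorem}

In the next theorem a constant is required to work for all $Q$ and, where relevant, all $\epsilon$.

\begin{theorem}\label{thm:sharp}
  The following hold even if $\QX$ is required to be uniform on $[0,1]$.
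  \begin{itemize}
  \item[(a)]
    For every $m$, and every $\theta$ allowed in Theorems~\ref{thm:prob} and~\ref{thm:dependent},
    the constants for $\cOF$, $\cF$, $\cU$, $\cOE$, $\cE$, $\cM$, and $\cOM$ are best possible.
    The best constant for $\cOU$ is at least $\frac{\pi^2}{8}(\sqrt m+1)$.
  \item[(b)]
    The constants for $\cS$ and $\cN$ are the best that do not depend on $m$.
  \item[(c)]
    For every $m$, no finite constant works for $\cOE$, $\cE$, $\cM$, or $\cOM$ when $\theta=1$,
    or for $\cE$ or $\cM$ when $\theta>1/2$.
  \end{itemize}
\end{theorem}

\begin{table}[tb]
\caption{Worst-case values of $C\nn/C^*$ (left) and $C\nn(\epsilon)/C^*(\theta\epsilon)$ (right)
  for $m+1$ labels; in the first row the worst case is also over $m$}
\label{tab:results}
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
  \hline
  \textbf{$\epsilon$-free} & \textbf{$\epsilon$-dependent}\\
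  \hline\hline
  S: $\pi^2/4$ & N: $1/(1-\theta)$\\
  \hline
  U: $(\pi^2/4)\sqrt m$ & M: $1+m\theta/(1-\theta)$ if $\theta\le1/2$, otherwise $\infty$\\
  F: $\pi^2/4$ & E: $1/(1-\theta)$ if $\theta\le1/2$, otherwise $\infty$\\
  \hline
  OU: $(\pi^2/8)\sqrt m+O(1)$ & OM: $1+m\theta/(1-\theta)$\\
  OF: $\pi^2/4$ & OE: $1/(1-\theta)$\\
  \hline
\end{tabular}
\end{center}
\end{table}

\section{Proofs of Theorems~\ref{thm:free}--\ref{thm:sharp}}
\label{sec:proofs}

We begin with some bounds for a fixed object.
The function $t\mapsto e_s(1-t)$ is concave and vanishes at $0$, so it is subadditive.
Together with \eqref{eq:e} this gives
\begin{equation}\label{eq:split}
  G_x(s)
  \le\sum_{y\ne\hat y}\bigl(e_s(q_y)+e_s(1-q_y)\bigr)
  \le\sum_{y\ne\hat y}\min\bigl((1+s)q_y,s\bigr)
  \le(1+s)g.
\end{equation}
By Jensen's inequality,
\begin{equation}\label{eq:spread}
  G_x(s)
  \le e_s(f)+m\,e_s(g/m)
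  \le(m+1)\,e_s\Bigl(\frac1{m+1}\Bigr)
  =\frac{ms}{1+ms}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:free}}

For F and U we compare the given problem with a binary one, whose symmetry we can exploit.

\begin{lemma}\label{lem:binary}
  Let $\mu$ be a finite measure on $[0,1/2]$, and set
  \[
    G_0(s):=\int\bigl(e_s(q)+e_s(1-q)\bigr)\,\mu(\mathrm{d}q),
    \qquad
    I:=\iint\min(q,\tilde q)\,\mu(\mathrm{d}q)\,\mu(\mathrm{d}\tilde q).
  \]
  Then
  \[
    \int_0^1\frac{G_0(s)^2}{s^2}\dd s\le\frac{\pi^2}{4}I,
    \qquad
    \int_0^1(1-s)\Bigl(\frac{G_0(s)^2}{4s^2}+G_0'(s)^2\Bigr)\dd s\le\frac{\pi^2}{8}I.
  \]
\end{lemma}

\begin{proof}
  Let $\nu$ be the sum of $\mu$ and its image under $q\mapsto1-q$.
  Then $G_0=G_\nu$ and
  $J(\nu)=\iint\bigl(2(\min(q,\tilde q)-q\tilde q)+2q\tilde q\bigr)\dd\mu\dd\mu=2I$.
  By \eqref{eq:e}, $H(u):=e^{-u/2}G_0(e^u)$ is an even function and is $O(e^{-|u|/2})$.
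  Since $0\le sG_0'(s)\le G_0(s)$, we have $|H'|\le H/2$.
  The substitution $s=e^u$ turns $G_0^2s^{-2}\dd s$ into $H^2\dd u$
  and $G_0'^2\dd s$ into $(H'+H/2)^2\dd u$.
  As $HH'$ is odd, Lemma~\ref{lem:key} gives
  \begin{equation}\label{eq:sobolev}
    \int_{-\infty}^0(H^2+4H'^2)\dd u=2\|G_0'\|^2\le\frac{\pi^2}{4}I.
  \end{equation}
  This implies the first inequality.
  The integral in the second is
  \[
    \int_{-\infty}^0(1-e^u)\Bigl(\frac{H^2}{2}+H'^2+HH'\Bigr)\dd u
    =
    \int_{-\infty}^0\Bigl(\frac{H^2}{2}+(1-e^u)H'^2\Bigr)\dd u,
  \]
  where we integrated the term with $HH'$ by parts.
  This is at most half the left-hand side of \eqref{eq:sobolev}.
\end{proof}

\paragraph{The F criterion.}
Let $\mu$ assign to a set the expected number of labels $y\ne\hat y$ with $q_y$ in that set.
It is concentrated on $[0,1/2]$, we have $I=2\cF^*$, and $G\le G_0$ by \eqref{eq:split}.
The bound follows from \eqref{eq:free} and the first inequality of Lemma~\ref{lem:binary}.

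\paragraph{The U criterion.}
For $s\in(0,1)$ put $\sigma:=s/(1-s)$ and
\[
  R(\sigma):=G(s),
  \qquad
  V(\sigma):=(1-s)G(1/s).
\]
These are the limiting probabilities of an error and of a multiple prediction.
In the new variable,
\begin{equation}\label{eq:sigma}
  e_s(q)=\frac{\sigma q(1-q)}{q+\sigma},
  \qquad
  (1-s)e_{1/s}(q)=\frac{q(1-q)}{1-q+\sigma}.
\end{equation}
Thus $R$ increases from $0$, $V$ decreases to $0$, and
\begin{equation}\label{eq:area}
  \cU\nn=\int_0^\infty V\dd R=\int_0^\infty R\dd(-V).
\end{equation}
It follows that $\int V\dd R$ can only grow
if we first replace $R$ by a larger continuous increasing function vanishing at $0$,
and then replace $V$ by a larger function.
With $b:=g/m$, \eqref{eq:spread} gives
\begin{equation}\label{eq:RV}
  R(\sigma)\le\sigma\Expect\Bigl(\frac{gf}{f+\sigma}+\frac{g(1-b)}{b+\sigma}\Bigr),
  \qquad
  V(\sigma)\le\Expect\Bigl(\frac{gf}{g+\sigma}+\frac{g(1-b)}{1-b+\sigma}\Bigr).
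\end{equation}

Set
\[
  \lambda:=\frac{m+1}{2m},
  \qquad
  h:=1-\lambda g\in[1/2,1],
  \qquad
  \phi(z):=\frac{1+2hz}{1+z}.
\]
The function $\phi$ is non-decreasing, and $2h-1=f-b$.
Adding the fractions in \eqref{eq:RV}, we obtain
\[
  R(\sigma)\le\Expect\frac{m\sigma g}{g+m\sigma}\,\phi\Bigl(\frac\sigma f\Bigr),
  \qquad
  V(\sigma)\le\Expect\frac{g}{g+\sigma}\,\phi\Bigl(\frac{\sigma}{1-b}\Bigr).
\]
Let $\mu$ be the distribution of $\lambda g$, so that $I=2\lambda\cU^*$,
and define $R_0$ and $V_0$ from $G_0$ as $R$ and $V$ were defined from $G$.
By \eqref{eq:sigma},
\[
  V_0(\sigma)=\frac{R_0(\sigma)}{\sigma}
  =\Expect\frac{\lambda g}{\lambda g+\sigma}\,\phi\Bigl(\frac\sigma h\Bigr).
\]
We claim that
\begin{equation}\label{eq:compare}
  R(\sigma)\le\frac1\lambda R_0(\lambda m\sigma),
  \qquad
  V(\sigma)\le V_0(\lambda\sigma)\sqrt{\frac{1+\lambda m\sigma}{1+\lambda\sigma}}.
\end{equation}

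The first inequality follows from $h\le\lambda mf$.
This relation is linear in $g$ and holds at both $g=0$ and $g=m/(m+1)$.
For the second, put $z_1:=\sigma/(1-b)$ and $z_2:=\lambda\sigma/h$.
Then
\[
  \frac{\phi(z_1)}{\phi(z_2)}-1=\frac{(2h-1)(z_1-z_2)}{(1+z_1)(1+2\lambda\sigma)},
  \qquad
  z_1-z_2=\frac{(m-1)(2h-1)\sigma}{2m(1-b)h}.
\]
Since $0\le2h-1\le\min(h,1-b)$, we get $\phi(z_1)/\phi(z_2)\le1+\eta$, where
\[
  \eta:=\frac{(m-1)\sigma}{2m(1+\lambda\sigma)}\le m-1.
\]
Therefore $(1+\eta)^2\le1+(m+1)\eta=(1+\lambda m\sigma)/(1+\lambda\sigma)$,
which proves \eqref{eq:compare}.

By \eqref{eq:area}, \eqref{eq:compare}, and the Cauchy--Schwarz inequality,
\[
  \cU\nn
  \le m\int_0^\infty\frac{V_0(\lambda\sigma)}{\sqrt{1+\lambda\sigma}}
  \cdot\sqrt{1+\lambda m\sigma}\,R_0'(\lambda m\sigma)\dd\sigma
  \le\frac{\sqrt m}{\lambda}\sqrt{I_1I_2},
\]
where
\begin{align*}
  I_1&:=\int_0^\infty\frac{V_0(\sigma)^2}{1+\sigma}\dd\sigma=\int_0^1(1-s)\frac{G_0(s)^2}{s^2}\dd s,\\
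  I_2&:=\int_0^\infty(1+\sigma)R_0'(\sigma)^2\dd\sigma=\int_0^1(1-s)G_0'(s)^2\dd s.
\end{align*}
The second inequality of Lemma~\ref{lem:binary} gives
$\sqrt{I_1I_2}\le I_1/4+I_2\le\frac{\pi^2}{4}\lambda\cU^*$, as required.

\paragraph{The OU criterion.}
Notice that
\begin{equation}\label{eq:normV}
  \|V\|^2=\int_0^1G(1/s)^2\dd s=\int_1^\infty\frac{G(s)^2}{s^2}\dd s.
\end{equation}
By Lemma~\ref{lem:limit} and integration by parts over $(1,\infty)$,
\[
  \cOU\nn=\cU\nn+\int_0^1sG(1/s)\dd G(s)-\tfrac12G(1)^2+\tfrac12\|V\|^2.
\]
Since $0\le sG(1/s)\le G(s)$ on $(0,1)$,
\begin{equation}\label{eq:OU}
  \cU\nn+\tfrac12\|V\|^2-\tfrac12G(1)^2\le\cOU\nn\le\cU\nn+\tfrac12\|V\|^2.
\end{equation}

Write $\omega:=\cOU^*$.
We have $\sum_yq_y(1-q_y)=G_x(1)\le2\bar g$.
By \eqref{eq:sigma} and Jensen's inequality with weights $q_y$, it follows that
$V(\sigma)\le\Expect\frac{2\bar g}{2\bar g+\sigma}$.
The right-hand side is $P_1$ applied to $t\mapsto\Prob(2\bar g>t)$,
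a function of squared norm $2\omega$.
So $\frac12\|V\|^2\le\frac{\pi^2}{4}\omega\le3\omega$,
and it remains to show that $\cU\nn\le(\frac{\pi^2}{8}\sqrt m+7)\omega$.

Let $c(t):=\Prob(g>t)$, which vanishes for $t\ge1$, and let $\Phi(t):=\int_0^tc^2$.
The function $\Phi$ is concave and $\Phi(1/2)=\omega$.
Hence $(\Expect g)^2\le\|c\|^2\le2\omega$.
By \eqref{eq:RV},
\[
  R(\sigma)\le\Expect\frac{m\sigma g}{g+m\sigma}+\frac{\sigma}{1+\sigma}\Expect g,
  \qquad
  V(\sigma)\le P_1c(\sigma)+\Expect g.
\]
Substituting in \eqref{eq:area} gives
\[
  \cU\nn\le m\int_0^\infty P_1c(\sigma)\,P_2c(m\sigma)\dd\sigma
  +\frac{\|P_1c\|}{\sqrt3}\Expect g+2(\Expect g)^2.
\]
By \eqref{eq:minkowski}, the last two terms total at most $3\|c\|^2\le6\omega$.
For $v,w>0$ and $z:=\min(1,v/w)$, the Cauchy--Schwarz inequality on $(0,1/w)$
and the concavity of $\Phi$ give
\[
  \int_0^\infty c(\sigma v)c(\sigma w)\dd\sigma
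  \le\sqrt{\frac{\Phi(z)\Phi(1)}{vw}}
  \le\frac{\Phi((1+z)/2)}{\sqrt{vw}}
  \le\frac{(1+z)\omega}{\sqrt{vw}}
  \le\frac{\omega}{\sqrt{vw}}+\frac\omega w.
\]
Take $v:=W_1$ and $w:=mW_2$ and use \eqref{eq:moments}.
This bounds the first term by $(\frac{\pi^2}{8}\sqrt m+1)\omega$ and completes the proof.

\subsection{Proof of Theorem~\ref{thm:dependent}}

By Lemma~\ref{lem:limit} we may assume $\epsilon=G(s)$, and for E and M also $s<1$.

For E, \eqref{eq:split} and \eqref{eq:lagrange} with $t=s/(1+s)$ give
$\epsilon\le(1+s)\theta\epsilon+s\,\cE^*(\theta\epsilon)$.
When $\theta\le1/2$ we have $1-(1+s)\theta\ge(1-s)(1-\theta)$.
Hence $\cE\nn(\epsilon)=(1-s)\epsilon/s\le\cE^*(\theta\epsilon)/(1-\theta)$.

For M, set $\beta:=\frac{1+s}{s(1-\theta)}$.
By \eqref{eq:split} and \eqref{eq:spread}, respectively,
the quantity $(1-s)G_x(1/s)+\beta\theta G_x(s)$ is bounded by each of
\[
  \beta g\,(1-s+2s\theta)\le\beta g,
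  \qquad
  1+\beta\theta\frac{ms}{1+s}=\kappa.
\]
Averaging and applying \eqref{eq:lagrange} with $t=\kappa/\beta$, we obtain
\[
  \cM\nn(\epsilon)+\beta\theta\epsilon
  \le\Expect\min(\beta g,\kappa)
  \le\beta\theta\epsilon+\kappa\,\cM^*(\theta\epsilon).
\]

For OM, set $\beta:=\frac1{s(1-\theta)}$, so that $1/s+\beta\theta=\beta$ and $\beta s\le\kappa$.
Let $O_x$ be $G_x(1/s)$ if $s<1$ and $G_x(s)/s$ otherwise.
In both cases \eqref{eq:split} and \eqref{eq:spread} give
\[
  O_x\le\min\bigl(1,(1+s)g/s,1/s\bigr),
  \qquad
  G_x(s)\le\min\bigl(ms,(1+s)g,1\bigr).
\]
Combining the three pairs of bounds in turn,
\[
  O_x+\beta\theta G_x(s)\le\min\bigl(\kappa,(\beta+\kappa)g,\beta\bigr).
\]
Averaging and applying \eqref{eq:lagrange} with $t=\kappa/\beta$ gives
$\cOM\nn(\epsilon)\le\kappa\,\cOM^*(\theta\epsilon)$.

\subsection{Proof of Theorem~\ref{thm:sharp}}

In all our examples the conditional probabilities are $(1-g,g/m,\ldots,g/m)$ with $g\le1/2$.
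Any distribution of $g$ can be realised with $x$ uniform on $[0,1]$.
By Lemma~\ref{lem:optimal}, with $\omega=\Expect\min(g,\tilde g)$,
\begin{equation}\label{eq:family}
  \cOF^*=\frac{m+1}{2}\omega,
  \qquad
  \cF^*=\frac m2\omega,
  \qquad
  \cU^*=\frac12\omega,
  \qquad
  \cOU^*=\omega.
\end{equation}

\paragraph{The $\epsilon$-free criteria.}
Here the worst case spreads $g$ over many scales.
For $L>1$ let $\zeta\in[1,L]$ be a random variable with
\[
  \Prob(\zeta>t)=c(t):=\min(1,t^{-1/2})\III_{\{t<L\}}.
\]
Then $\|c\|^2=1+\ln L$, and for fixed $v,w>0$ we have
$\int_0^\infty c(sv)c(sw)\dd s=(vw)^{-1/2}\ln L+O(1)$ as $L\to\infty$.
Define
\[
  \Lambda_1:=\frac{\|P_1c\|^2}{\|c\|^2},
  \qquad
  \Lambda_2:=\frac{m}{\|c\|^2}\int_0^\infty P_1c(s)\,P_2c(ms)\dd s.
\]
By Fatou's lemma and \eqref{eq:moments},
\begin{equation}\label{eq:Lambda}
  \liminf_{L\to\infty}\Lambda_1\ge\frac{\pi^2}{4},
  \qquad
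  \liminf_{L\to\infty}\Lambda_2\ge\frac{\pi^2}{8}\sqrt m.
\end{equation}

Fix $L$ and set $g:=\delta\zeta$, so that $\omega=\delta\|c\|^2$.
As $\delta\to0$ with $s$ fixed, \eqref{eq:G} gives
\[
  \frac{G(\delta s)}{\delta s}\to mP_1c(ms),
  \qquad
  G'(\delta s)\to mP_2c(ms),
  \qquad
  G\Bigl(\frac1{\delta s}\Bigr)\to P_1c(s).
\]
Rescale the integrals in \eqref{eq:free} and \eqref{eq:normV} by $\delta$
and apply Fatou's lemma again:
\[
  \liminf_{\delta\to0}\frac{\cF\nn}{\omega}\ge\frac m2\Lambda_1,
  \qquad
  \liminf_{\delta\to0}\frac{\cU\nn}{\omega}\ge\Lambda_2,
  \qquad
  \liminf_{\delta\to0}\frac{\|V\|^2}{\omega}\ge\Lambda_1.
\]
We also have $\cOF\nn=\cF\nn+\frac12\|V\|^2$ and $G(1)^2=O(\delta^2)$.
Together with \eqref{eq:OU}, \eqref{eq:family}, and \eqref{eq:Lambda},
this proves (a) for F, U, OF, and OU.

For S, fix $\delta:=1/(2L)$ and let $m\to\infty$.
Now $G(\delta s/m)/(\delta s)\to P_1c(s)$,
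and Fatou's lemma gives $\liminf\cOF\nn/\cOF^*\ge\Lambda_1$.
Since $\cOF^*\to\infty$, the same holds for $\cS\nn/\cS^*$.

\paragraph{The $\epsilon$-dependent criteria.}
Here two scales suffice.
Fix $\theta\in(0,1)$ and a real number $k>(1-\theta)/\theta$.
Let $g=\delta$ with probability $k\delta$ and $g=\delta^3$ otherwise.
Take $s:=\delta^2/m$ and $\epsilon:=G(s)$.
We have
\[
  m\,e_s(g/m)=\frac{\delta^2g(1-g/m)}{g+\delta^2(1-g/m)},
  \qquad
  e_s(1-g)\le\delta^2g.
\]
So $\epsilon\sim(1+k)\delta^3$ as $\delta\to0$, uniformly in $m$.
For fixed $m$ we also have
$G(1/s)=\Expect\frac{fg}{sf+g}+O(\delta^2)\sim(m+k)\delta$.
By Lemma~\ref{lem:limit},
\[
  \cOE\nn(\epsilon)\sim\cE\nn(\epsilon)\sim m(1+k)\delta,
  \qquad
  \cOM\nn(\epsilon)\sim\cM\nn(\epsilon)\sim(m+k)\delta.
\]
The examples with $g=\delta^3$ and $y\ne\hat y$ have total probability at most $\delta^3$,
which is less than $\theta\epsilon$ for small $\delta$.
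An idealised conformity measure that ranks them lowest excludes all of them at level $\theta\epsilon$.
At that level, therefore,
\[
  \cOE^*,\ \cE^*\le mk\delta+\delta^3,
  \qquad
  \cOM^*,\ \cM^*\le k\delta+\delta^3,
  \qquad
  \cN^*\le1+mk\delta.
\]
The best constants are thus at least $1+1/k$ for OE and E, and at least $1+m/k$ for OM and M.
Taking $m\ge\delta^{-2}$ and using $\cN\nn\ge\cOE\nn$ gives $1+1/k$ for N as well.
Letting $k\downarrow(1-\theta)/\theta$ completes the proof of (a) and (b).

These lower bounds tend to infinity as $\theta\to1$, and $C^*(\epsilon)\le C^*(\theta\epsilon)$.
This proves the first part of (c).
If $\theta>1/2$, let $g$ be a positive constant so small
that $\epsilon:=g/\theta$ is less than $G(1)=2g-(1+1/m)g^2$.
Then $s<1$, so $\cE\nn(\epsilon)$ and $\cM\nn(\epsilon)$ are positive,
whereas $\cE^*(g)=\cM^*(g)=0$.

\section{Ranks in Place of Distances}
\label{sec:ranks}

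Unlike the Cover--Hart inequality, Theorem~\ref{thm:prob} needs an assumption on $\QX$.
To see this, take two labels and let $\QX$ be a mixture of the uniform distributions
on a segment and on a square that lie apart in the plane.
Give the segment weight $\delta^{1/4}$,
and set $g:=\delta$ on the segment and $g:=\delta^{3/2}$ on the square.
Then $\cOF^*\le2\delta^{3/2}$ by \eqref{eq:family}.

The convergence argument of Lemma~\ref{lem:limit} still applies,
with limiting scores $\xi_y$ on the segment and $\xi_y^{1/2}$ on the square.
As $\delta\to0$, the score of the less likely label is of order $\delta$ on the segment
and of order $\delta^{3/4}$ on the square.
On the square this label is nearly always false,
yet it outranks almost all examples on the segment that carry their less likely label.
Those examples have probability $\delta^{5/4}$.
Hence $\cOF\nn\ge(1-o(1))\delta^{5/4}$, and $\cOF\nn/\cOF^*\to\infty$.

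A small change to the conformity measure removes the dependence on dimension.
List the other objects by increasing distance from $x_i$.
Let $r_i^{=}$ and $r_i^{\ne}$ be the first positions in this list
with a label equal to and different from $y_i$, respectively
($\infty$ if there is no such position).
The \emph{rank conformity measure} is $\alpha_i:=r_i^{\ne}/r_i^{=}$.
(A score of the form $r_i^{=}$ is used in \cite{Feng}.)
We write $C\rk$ for the limiting value of a criterion under this measure.

To exclude ties, we assume that $\QX$ gives probability zero to every sphere.
This can be arranged for any $Q$, without changing the conditional probabilities,
by appending an independent uniform coordinate to each object.

\begin{theorem}\label{thm:rank}
  For every such $Q$, regular or not, $\cOF\rk\le2\,\cOF^*$.
  If $Q$ is regular, then also $\cOF\rk\le\cOF\nn$.
  Both statements hold with $\cS$ in place of $\cOF$.
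\end{theorem}

\begin{proof}
  By \eqref{eq:validity} it suffices to consider OF.
  For almost every $x$, the balls around $x$ of probability $t/l$ shrink to $x$ as $l\to\infty$.
  Give each training example the position $l\,\QX(B)$,
  where $B$ is the smallest ball around $x$ containing its object.
  By the differentiation theorem and the Poisson approximation to the multinomial distribution,
  the positions of the examples labelled $y$, for $y\in\Y$,
  converge to independent Poisson processes with rates $q_y$.
  So the labels of any fixed number of nearest neighbours
  are asymptotically independent with distribution $(q_y)$.
  They are also asymptotically independent for two distinct centres.

  In the limit, a label of conditional probability $q$
  has score $1/(j+1)$ with probability $(1-q)^jq$
  and score $j+1$ with probability $q^j(1-q)$, for $j\ge1$.
  The score is $0$ if $q=0$ and $\infty$ if $q=1$;
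  almost surely, the former does not occur for a true label, nor the latter for a false one.
  The mean and variance argument of Lemma~\ref{lem:limit} shows
  that the fractions of training scores below, and equal to, each positive finite value
  converge to the corresponding probabilities.
  Hence $\cOF\rk$ is the expected number of false labels
  whose limiting score exceeds that of an independent true example,
  with ties counted as one half.

  Let $\nu$ be as in the proof of Theorem~\ref{thm:prob}, restricted to $(0,1)$, and set
  \[
    a_j:=\int q(1-q)^j\dd\nu,
    \qquad
    b_j:=\int q^j(1-q)\dd\nu.
  \]
  A true score is at most $1/(j+1)$ with probability $a_j$,
  and equals $j+1$ with probability $b_{j+1}$.
  On average, $a_{j+1}$ false scores equal $1/(j+1)$, and $b_j$ are at least $j+1$.
  Since $a_1=b_1$,
  \begin{align*}
    2\,\cOF\rk
    &=\sum_{j\ge1}a_{j+1}(a_j+a_{j+1})+2a_1b_1+\sum_{j\ge1}b_{j+1}(b_j+b_{j+1})\\
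    &=\sum_{j\ge1}a_j(a_j+a_{j+1})+\sum_{j\ge1}b_j(b_j+b_{j+1}).
  \end{align*}
  Put $\Pi:=q\tilde q(1-q)(1-\tilde q)$ and $v:=(q+\tilde q)/2$.
  Summing a geometric series and using $q\tilde q\le v^2$,
  \[
    \sum_{j\ge1}b_j(b_j+b_{j+1})
    =\iint\frac{\Pi\,(1+v)}{1-q\tilde q}\dd\nu\dd\nu
    \le\iint\frac{\Pi}{1-v}\dd\nu\dd\nu.
  \]
  The sum involving the $a_j$ is bounded in the same way, with $v$ in place of $1-v$.
  Thus
  \begin{equation}\label{eq:rank}
    2\,\cOF\rk\le\iint\frac{\Pi}{v(1-v)}\dd\nu\dd\nu.
  \end{equation}
  By the inequality between the arithmetic and geometric means,
  \[
    \frac{\Pi}{v(1-v)}
    =\int_0^\infty\frac{\Pi\dd s}{(v+s(1-v))^2}
    \le\int_0^\infty\frac{e_s(q)e_s(\tilde q)}{s^2}\dd s.
  \]
  In view of \eqref{eq:free}, this proves $\cOF\rk\le\cOF\nn$ for regular $Q$.

  By the Cauchy--Schwarz inequality,
  $\sqrt{q(1-\tilde q)}+\sqrt{\tilde q(1-q)}\le2\sqrt{v(1-v)}$.
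  In terms of the odds $r$ and $\tilde r$, this gives
  \[
    \frac{\Pi}{v(1-v)}
    \le\frac{4(1-q)(1-\tilde q)}{(r^{-1/2}+\tilde r^{-1/2})^2}
    =2(1-q)(1-\tilde q)\int_0^\infty e^{-\sqrt{s/r}}e^{-\sqrt{s/\tilde r}}\dd s.
  \]
  So \eqref{eq:rank} implies $\cOF\rk\le\|\psi\|^2$, where
  \[
    \psi(s):=\int(1-q)e^{-\sqrt{s/r}}\dd\nu=\Expect c(s/T^2),
  \]
  $c$ is defined by \eqref{eq:c}, and $T$ is exponential with rate $1$.
  Minkowski's inequality gives $\|\psi\|\le\|c\|\Expect T=\|c\|$,
  and $\|c\|^2=J(\nu)=2\,\cOF^*$.
\end{proof}

\section{The Label-conditional Nearest Neighbour Predictor}
\label{sec:lc}

A label-conditional predictor computes $p^y$
by comparing $(x,y)$ only with the examples labelled $y$.
In the idealised setting, $Q$ is correspondingly conditioned on the label $y$.
We assume $\QY(y)>0$ for all $y$.

\begin{theorem}
  Theorem~\ref{thm:prob} remains true
  when both the NN predictor and the optimal predictor are label-conditional.
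  Its constants remain best possible in the sense of Theorem~\ref{thm:sharp}.
\end{theorem}

\begin{proof}
  Let $\nu_y$ be the distribution of $q_y$.
  Counting only training examples labelled $y$ in the proof of Lemma~\ref{lem:limit}
  shows that the limiting p-value of a false label $y$ is $G_{\nu_y}(\xi_y)/\QY(y)$.
  So $y$ contributes
  \[
    \frac1{2\QY(y)}\int_0^\infty\frac{G_{\nu_y}(s)^2}{s^2}\dd s
  \]
  to $\cOF\nn$.
  It contributes $\epsilon\QY(y)/s_y$ to $\cOE\nn(\epsilon)$,
  where $G_{\nu_y}(s_y)=\epsilon\QY(y)$, or nothing if there is no such $s_y$.

  The proof of Lemma~\ref{lem:optimal} applies to each label separately,
  with the single pair $(q_y,1-q_y)$.
  It shows that $y$ contributes $J(\nu_y)/(2\QY(y))$ to $\cOF^*$,
  and that its contribution $o_y$ to $\cOE^*(\theta\epsilon)$ satisfies
  \[
    \theta\epsilon\QY(y)+s_yo_y\ge\Expect\min(q_y,s_y(1-q_y))\ge\epsilon\QY(y).
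  \]
  Together with Lemma~\ref{lem:key}, this gives both bounds label by label.
  The bounds for S and N follow from \eqref{eq:validity}.

  For the lower bounds, permute the labels in the examples of Section~\ref{sec:proofs}
  by a permutation that is a function of $x$, uniformly distributed, and independent of $g$.
  This does not change the unconditional values.
  All $\nu_y$ now coincide and $\QY$ is uniform,
  so the label-conditional and unconditional p-values agree,
  both for the limiting NN predictor and for the optimal one.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

One neighbour of each kind brings a conformal predictor
within a factor of $\pi^2/4$ of the optimal observed fuzziness.
Under the traditional criterion of confidence,
the price grows as the square root of the number of labels.
The following questions are left open:
\begin{itemize}
\item
  The exact constant for OU.
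  Our lower bound $\frac{\pi^2}{8}(\sqrt m+1)$ is exact for $m=1$, where OU and OF coincide.
  We have not proved that it is exact for larger $m$.
\item
  The exact constants for S and N with a fixed number of labels.
\item
  The best constant for the rank conformity measure.
  We do not claim that the $2$ in Theorem~\ref{thm:rank} is optimal.
\item
  The constants for the KNN-ratio measure with a fixed $K>1$,
  and rates of convergence to the limits studied here.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{ABB}
A.~N. Angelopoulos, R.~F. Barber, and S.~Bates.
Theoretical foundations of conformal prediction.
arXiv:2411.11824, 2024.

\bibitem{BD}
G.~Biau and L.~Devroye.
\emph{Lectures on the Nearest Neighbor Method}.
Springer, 2015.

\bibitem{CH}
T.~M. Cover and P.~E. Hart.
Nearest neighbor pattern classification.
\emph{IEEE Transactions on Information Theory}, 13:21--27, 1967.

\bibitem{Dev}
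L.~Devroye.
On the inequality of Cover and Hart in nearest neighbor discrimination.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 3:75--78, 1981.

\bibitem{Feng}
B.~R. Feng et al.
DANCE: Doubly adaptive neighborhood conformal estimation.
arXiv:2602.20652, 2026.

\bibitem{Gn}
T.~Gneiting.
On the Cover--Hart inequality: What's a sample of size one worth?
arXiv:1206.3381, 2012.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}.
Cambridge University Press, second edition, 1952.

\bibitem{Lei}
J.~Lei.
Classification with confidence.
\emph{Biometrika}, 101:755--769, 2014.

\bibitem{Mat}
P.~Mattila.
\emph{Geometry of Sets and Measures in Euclidean Spaces}.
Cambridge University Press, 1995.

\bibitem{SLW}
M.~Sadinle, J.~Lei, and L.~Wasserman.
Least ambiguous set-valued classifiers with bounded error levels.
\emph{Journal of the American Statistical Association}, 114:223--234, 2019.

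\bibitem{SV}
G.~Shafer and V.~Vovk.
A tutorial on conformal prediction.
\emph{Journal of Machine Learning Research}, 9:371--421, 2008.

\bibitem{Stone}
C.~J. Stone.
Consistent nonparametric regression.
\emph{Annals of Statistics}, 5:595--620, 1977.

\bibitem{TBR}
R.~J. Tibshirani, R.~F. Barber, and A.~Ramdas.
Conformal prediction through the lens of hypothesis testing:
Universality, impossibility, and optimality.
arXiv:2608.27310, 2026.

\bibitem{VGS}
V.~Vovk, A.~Gammerman, and G.~Shafer.
\emph{Algorithmic Learning in a Random World}.
Springer, 2005.

\bibitem{V}
V.~Vovk, I.~Nouretdinov, V.~Fedorova, I.~Petej, and A.~Gammerman.
Criteria of efficiency for conformal prediction.
arXiv:1603.04416, 2016.
Journal version: Criteria of efficiency for set-valued classification,
\emph{Annals of Mathematics and Artificial Intelligence}, 81:21--46, 2017.

\end{thebibliography}

\end{document}
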